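# The Critical Radius Expansion Factor of Arbitrary Norm Trust-Region Algorithms on Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the iterations of the inexact trust-region algorithm for $F(x)=0$, with arbitrary norms for the residual and the trust region, when $F:\mathbb R^n\to\mathbb R^n$ is affine and nonsingular. Let $D$ be the initial distance to the solution, $\delta_0$ the initial radius, and $c$ the factor by which the radius is expanded. For an $\ell_p$ trust region with $p\ne2$, the critical value of $c$ is Franchetti's constant $\Lambda_p$. If $c>\Lambda_p$ and the subproblems are solved exactly, the count is bounded in terms of $p$, $c$ and $D/\delta_0$ alone. If $1<c<\Lambda_p$, then for a suitable fixed ratio $D/\delta_0$ its worst case is of exact order $n$. For the polyhedral norms $\ell_1$ and $\ell_\infty$ we have $\Lambda_p=2$, and doubling the radius is not enough. With an $\ell_\infty$ trust region, exact steps and $D>\delta_0$, doubling takes $n+\log_2(D/\delta_0)+O(1)$ iterations in the worst case, and a constant radius can take $2^n$. These lower bounds use badly scaled matrices. They hold for every residual norm, and also for inexact steps. Finally, for every pair of norms the exact iterates travel at most $(\min\{6^n,2\sqrt\kappa\}-1)D$, where $\kappa$ is the condition number. Over all norms and dimensions the term $2\sqrt\kappa$ is sharp, and $6^n$ cannot be lowered below $2^n$.

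**Key Words:** Trust-region, arbitrary norms, sequential linear programming, radius update, metric projection, worst-case complexity.

## 1. Introduction.

We are interested in the cost of solving

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1.1}$$

by a trust-region algorithm whose step $s_k$ solves, exactly or approximately,

$$\text{minimize }\ \|F(x_k)+F'(x_k)s\|_a\quad\text{subject to }\ \|s\|_b\le\delta_k. \tag{1.2}$$

El Hallabi and Tapia (1993)[3] allow arbitrary norms in (1.2). The report [1] extends their work to inexact steps and proves global and, at a nonsingular zero, superlinear convergence. Its theory is the same for all norms and for every radius expansion factor $c\ge1$. For large sparse problems it recommends an $\ell_\infty$ trust region with a polyhedral residual norm, so that (1.2) is a linear program.

We ask how far this theory can be strengthened to a bound on the number of iterations. The obstruction already appears when $F$ is affine. The model is then exact, and the algorithm becomes the ball-proximal point method applied to $\|F\|_a$.

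For a Euclidean ball, Gruntkowska, Li, Rane and Richtárik (2025)[5] prove that this method never increases the distance to the solution. It terminates once $\sum\delta_k^2\ge\|x_0-x_*\|_2^2$, whatever the dimension and the conditioning. Richtárik and Li (2026)[10] sharpen the Euclidean analysis. Gruntkowska and Richtárik (2025)[6] treat general norms and show by an example that one step can increase the distance. Richtárik and Qian (2026)[11] show that, for the linearized method, the increase can equal the full radius. These are the closest results known to us. They leave open how far such increases can accumulate.

Path lengths have also been studied in Euclidean geometry. Gupta, Balakrishnan and Ramdas (2021)[7] obtain the order $\min\{\sqrt n,\sqrt{\log\kappa}\}$ for gradient flow on quadratics. Argue, Bubeck, Cohen, Gupta and Lee (2019)[2] give exponential bounds for greedy projection onto general nested convex bodies.

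In the present work we show that the distance to the solution can grow geometrically for a number of iterations proportional to $n$. The radius then has to grow faster than the distance. For an $\ell_p$ trust region the rate it must exceed is

$$\Lambda_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q},\qquad \frac1p+\frac1q=1, \tag{1.3}$$

with $\Lambda_1=\Lambda_\infty=2$. This constant was found by Franchetti (1990)[4] in the study of projections in $L_p$. We have $\Lambda_2=1$, and Hölder's inequality gives $\Lambda_p>1$ for $p\ne2$. For example, $\Lambda_4\approx1.21$.

Section 2 specializes the algorithm to linear systems. In Section 3 we bound the distance travelled by exact iterates in arbitrary norms. Section 4 contains a limit property from which the hard systems are built. Polyhedral trust regions are treated in Section 5. In Section 6 we prove that $\Lambda_p$ is the critical factor for $p\neq2$. Section 7 gives a summary and states what remains open.

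## 2. The Algorithm on Linear Systems.

In this section we fix notation and derive the inequalities behind the upper bounds.

The algorithm of [1] requires $s_k$ to be feasible for (1.2) and to reduce the model. The model value may exceed the optimal one by $\beta_k\min(\|s_k\|_b,\|F(x_k)\|_a)$, where $0\le\beta_k\le\beta_0$. If the actual reduction is a large enough fraction of the predicted one, the step is accepted and the next radius is chosen so that

$$\delta_k\le\delta_{k+1}\le\max(\delta_k,\ c\|s_k\|_b). \tag{2.1}$$

Here $c\ge1$ is the constant called $c_3$ in [1]. Radii below a threshold $\delta_{\min}$ are reset to it. We assume $\delta_0\ge\delta_{\min}$, so that the reset is inactive.

After a translation, a nonsingular affine map has the form $F(x)=Ax$, with solution $0$. Actual and predicted reductions coincide, so every step is accepted and (2.1) always applies. We write

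$$\|\cdot\|=\|\cdot\|_b,\qquad f(x)=\|Ax\|_a,\qquad D=\|x_0\|,\qquad \kappa=\|A\|\,\|A^{-1}\|,$$

where the operator norms are those induced by $\|\cdot\|_a$ and $\|\cdot\|_b$. The $j$th coordinate of a vector $x$ is $x(j)$.

**DEFINITION 2.1.** A *run* is a sequence $(x_k,\delta_k)$ permitted by these rules. It is *exact* if every $s_k$ is a minimizer of (1.2). It is *maximal* if $\delta_{k+1}$ always equals the upper bound in (2.1). Its *iteration count* $N$ is the first index with $x_N=0$, or $\infty$ if there is none.

Consider an exact run. If $\|x_k\|\le\delta_k$, then $x_{k+1}=0$. The other steps are described by a standard separation argument; compare [6, Theorem 3].

**LEMMA 2.1.** *In an exact run, suppose that $\|x_k\|>\delta_k$. Then $\|s_k\|=\delta_k$, and there is a linear functional $g_k$ of dual norm one such that $h_k=g_k(x_k)>\delta_k$, $g_k(x_{k+1})=h_k-\delta_k$, and*

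$$|g_k(z)|\le(h_k-\delta_k)\,\frac{f(z)}{f(x_{k+1})}\qquad\text{for all }z. \tag{2.2}$$

*Proof.* Put $r=f(x_{k+1})>0$. The open convex set $\{f<r\}$ misses the trust region. Hence some $g_k$ of dual norm one satisfies $g_k(z)\le g_k(x_k)-\delta_k$ whenever $f(z)\le r$. The right-hand side is the minimum of $g_k$ on the trust region, so equality holds at $z=x_{k+1}$. This gives $\|s_k\|=\delta_k$. Since $f$ is a norm, it also gives $h_k-\delta_k>0$ and (2.2). □

Taking $z=x_k$ in (2.2) yields $f(x_{k+1})\le(1-\delta_k/h_k)f(x_k)$. Now $h_k\le\|x_k\|$ is bounded and $\delta_k\ge\delta_0$, so every exact run has $N<\infty$. An exact maximal run has $\delta_k=c^k\delta_0$ for $k<N$.

For the last step, let $g_{N-1}$ be a norming functional of $x_{N-1}$, and put $h_{N-1}=\|x_{N-1}\|$. For $0\le k<N$ define

$$\tau_0=D,\quad \tau_{k+1}=\tau_k+\|s_k\|,\qquad R_0=1,\quad R_{k+1}=R_k\Big(1-\frac{\|s_k\|}{h_k}\Big).$$

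The length of the run is $\tau_N-D$. We have $f(x_l)/f(x_k)\le R_l/R_k$ for $k\le l$ and $k<N$. Together with (2.2), this gives for $0\le k,l<N$

$$g_k(x_k)=h_k,\qquad |g_k(x_l)|\le\|x_l\|\le\tau_l,\qquad |g_k(x_l)|\le h_k\frac{R_l}{R_k}\ \text{ if } l>k. \tag{2.3}$$

## 3. Upper Bounds in Arbitrary Norms.

Throughout this section the run is exact and both norms are arbitrary. For $k<N$ put

$$u_k=h_k/R_k,\qquad U_k=\tau_k/R_k.$$

Then $u_k\le U_k$ and $\|s_k\|=u_k(R_k-R_{k+1})$. We first show that a run can travel far only if $u_k$ increases. We then show that each large increase uses up a dimension.

**LEMMA 3.1.** *Let $Q\ge1$ and $0\le k<l\le N$. If $u_j\le QU_k$ for $k\le j<l$, then $\tau_l\le2\sqrt Q\,\tau_k$.*

*Proof.* Put $C=QU_k$ and

$$\Phi_j=\min_{z\ge1}\big(z\tau_j+CR_j/z\big).$$

Clearly $\tau_l\le\Phi_l$, and the choice $z=\sqrt Q$ gives $\Phi_k\le2\sqrt Q\,\tau_k$.

For $k\le j<l$ the minimum in $\Phi_j$ is attained at $z=\max(1,\sqrt{C/U_j})$. This value satisfies $z^2u_j\le C$: by hypothesis if $z=1$, and because $u_j\le U_j$ otherwise. Using the same $z$ in $\Phi_{j+1}$, we obtain

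$$\Phi_{j+1}-\Phi_j\le(zu_j-C/z)(R_j-R_{j+1})\le0.\qquad\square$$

**THEOREM 3.1.** *For any two norms and any nonsingular $A$, every exact run satisfies*

$$\sum_{k<N}\|s_k\|\le\big(\min\{6^n,\,2\sqrt\kappa\}-1\big)D. \tag{3.1}$$

*In particular $N\le1+(6^n-1)D/\delta_0$. If the run is also maximal and $c>1$, then*

$$N\le1+\log_c\big(1+(c-1)6^nD/\delta_0\big). \tag{3.2}$$

*Proof.* For $j<N$ we have

$$h_j\le\|x_j\|\le\|A^{-1}\|f(x_0)R_j\le\kappa DR_j,$$

that is, $u_j\le\kappa U_0$. Lemma 3.1 gives $\tau_N\le2\sqrt\kappa\,D$.

Next put $k_1=0$. Let $k_{i+1}$ be the first index $l$ with $k_i<l<N$ and $u_l>9U_{k_i}$, as long as there is one. Let $k_m$ be the last index so defined. Applying Lemma 3.1 $m$ times with $Q=9$ gives $\tau_N\le6^mD$. It remains to prove $m\le n$.

Consider the $m\times m$ matrix

$$M_{ij}=\frac{g_{k_i}(x_{k_j})}{u_{k_i}R_{k_j}},$$

whose rank is at most $n$. By (2.3), $M_{ii}=1$, and $|M_{ij}|\le1$ for $j>i$. Since $U_{k_{i+1}}\ge u_{k_{i+1}}>9U_{k_i}$, we also have

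$$|M_{ij}|\le U_{k_j}/u_{k_i}\le9^{j-i}\qquad\text{for }j<i.$$

The similar matrix $(3^{i-j}M_{ij})$ has unit diagonal, and its other entries are bounded by $3^{-|i-j|}$. It is strictly diagonally dominant, hence nonsingular. Therefore $m\le n$, and (3.1) follows.

The bounds on $N$ hold because the first $N-1$ steps have length $\delta_k$. □

When the radius is doubled, the same rank argument gives a sharper count.

**THEOREM 3.2.** *Let $c=2$ and $D\ge\delta_0$. For any two norms, every exact maximal run satisfies*

$$N\le n+\lceil\log_2(D/\delta_0)\rceil+4.$$

*Proof.* Put $k_0=\lceil\log_2(D/\delta_0)\rceil+3$. For $k_0\le k\le N-2$ we have

$$\delta_k<h_k\le\tau_k=\delta_k+D-\delta_0\le\tfrac98\delta_k,$$

and so $R_{k+1}\le R_k/9$.

For $i,j$ in this range let $M_{ij}=2^{j-i}g_i(x_j)/h_i$. By (2.3) the diagonal entries equal one. The entries with $j>i$ are bounded by $(2/9)^{j-i}$, and those with $j<i$ by $\frac98 4^{j-i}$. The off-diagonal absolute row sums are thus at most $\frac27+\frac38<1$. Hence $M$ is nonsingular, and $N-1-k_0\le n$. □

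## 4. A Limit Property of Badly Scaled Systems.

In this section we show that, when the equations carry widely separated weights, the algorithm solves them one at a time. This happens for every residual norm and every tolerance $\beta_0$. Replacing a hierarchy of objectives by separated weights is a familiar device; see for instance Vavasis and Ye (1996)[12].

Let $B$ be a nonsingular matrix with rows $\varphi_1,\dots,\varphi_n$. Put

$$V_0=\mathbb R^n,\qquad V_i=\{\varphi_1=\dots=\varphi_i=0\},\qquad A_\omega=\operatorname{diag}(\omega^n,\omega^{n-1},\dots,\omega)\,B.$$

**DEFINITION 4.1.** The point $x^+$ is the *limit successor* of $(x,\delta)$ if there is an index $0\le i<n$ with two properties. The open ball $\{z:\|z-x\|<\delta\}$ meets $V_i$, and $x^+$ is the unique minimizer of $|\varphi_{i+1}|$ on the intersection of $V_i$ with the closed ball.

**LEMMA 4.1.** *Let $x^+$ be the limit successor of $(x,\delta)$. Let $\omega\to\infty$ along a sequence, with $x^\omega\to x$ and $\delta^\omega\to\delta$. Suppose that $z^\omega$ lies in the closed ball of center $x^\omega$ and radius $\delta^\omega$, and minimizes $\|A_\omega z\|_a$ there up to a bounded additive error. Then $z^\omega\to x^+$.*

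*Proof.* With $i$ as in Definition 4.1, put

$$G_\omega(z)=\omega^{i-n}\|A_\omega z\|_a=\Big\|\sum_j\omega^{i+1-j}\varphi_j(z)e_j\Big\|_a.$$

Then $z^\omega$ minimizes $G_\omega$ up to an error that tends to zero. Let $t$ have the least $a$-norm among the vectors with $t(i+1)=1$ and $t(j)=0$ for $j>i+1$. Put $\nu=\|t\|_a>0$.

Take $z\in V_i$ in the open ball, and set

$$\tilde z^\omega=z+\varphi_{i+1}(z)\,B^{-1}\sum_{j\le i}\omega^{j-i-1}t(j)e_j.$$

These points tend to $z$, so they are eventually feasible. Moreover $G_\omega(\tilde z^\omega)\to\nu|\varphi_{i+1}(z)|$. By convexity we may let $z$ tend to $x^+$, which gives

$$\limsup G_\omega(z^\omega)\le\nu|\varphi_{i+1}(x^+)|.$$

Let $z^\infty$ be an accumulation point of $z^\omega$. It lies in the closed ball. It also lies in $V_i$, because $G_\omega(z^\omega)$ is bounded. The definition of $\nu$ gives

$$G_\omega(z^\omega)\ge\nu|\varphi_{i+1}(z^\omega)|-O(1/\omega).$$

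Hence $|\varphi_{i+1}(z^\infty)|\le|\varphi_{i+1}(x^+)|$, and uniqueness implies $z^\infty=x^+$. □

The error allowed at iteration $k$ is at most $\beta_0\delta_k\le\beta_0c^k\delta_0$. Thus Lemma 4.1 applies to each iteration of a run, exact or not.

**PROPOSITION 4.1.** *Let $x_0,\dots,x_K\in\mathbb R^n$ be linearly independent. Suppose that, for each $k<K$, the point $x_{k+1}$ is the unique nearest point to $x_k$ in $\operatorname{span}(x_{k+1},\dots,x_K)$, and that $\|x_k-x_{k+1}\|=c^k\delta_0$. Then, for every residual norm and every $\beta_0$, there is a nonsingular $A$ for which every maximal run from $(x_0,\delta_0)$ has $N\ge K+1$.*

*Proof.* Complete the vectors to a basis, listing the added vectors first. Let $\varphi_1,\dots,\varphi_n$ be the dual basis. For $i=n-K-1+k$, the space $V_i=\operatorname{span}(x_k,\dots,x_K)$ contains $x_k$. The space $V_{i+1}$ meets the closed ball of center $x_k$ and radius $c^k\delta_0$ only at $x_{k+1}$. Hence $x_{k+1}$ is the limit successor of $(x_k,c^k\delta_0)$.

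Take any sequence of maximal runs for $A_\omega$ with $\omega\to\infty$. By Lemma 4.1 and induction on $k\le K$, the $k$th iterates tend to $x_k\ne0$ and the $k$th radii tend to $c^k\delta_0$. So $A=A_\omega$ has the required property for all large $\omega$. □

## 5. Polyhedral Trust Regions.

We begin with the $\ell_\infty$ trust region recommended in [1]. Here a single matrix defeats every choice of radii allowed by (2.1). The example doubles a quantity with each equation, like Wilkinson's (1961)[13] example for Gaussian elimination. Its role is that of the Klee and Minty (1972)[8] example for the simplex method.

Define linear functionals by

$$m_n=0,\qquad m_{n-1}(x)=x(n),\qquad m_i(x)=\tfrac12\big(x(i+1)+m_{i+1}(x)\big)\quad(i\le n-2).$$

For $i<n$, the value $m_i(x)$ is a convex combination of $x(i+1),\dots,x(n)$ with positive weights. For $0<\varepsilon<1$ put

$$\varphi_i(x)=x(i)-\varepsilon m_i(x). \tag{5.1}$$

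**THEOREM 5.1.** *Let $\|\cdot\|_b=\|\cdot\|_\infty$, let $\|\cdot\|_a$ and $\beta_0$ be arbitrary, and let $D>\delta_0$ and $x_0=(D,\dots,D)$.*

*i) If $1\le c\le2$, there is a nonsingular triangular $A$ of order $n$ for which every run has*

$$N\ge n+\max\{1,\lfloor\log_2(D/\delta_0)\rfloor\}.$$

*ii) If $c=1$, there is such a matrix for which every run has*

$$N\ge(2^n-1)\big(\lceil D/\delta_0\rceil-1\big)+1\ge2^n.$$

*The same bounds hold for triangular matrices of order $2n-1$ with only two superdiagonals.*

*Proof.* Let $H$ be the bound to be proved. Put $r=\lceil D/\delta_0\rceil-1$ and $\gamma=D-r\delta_0$. Then $0<\gamma\le\min(\delta_0,D-\delta_0)$. In (5.1) choose $\varepsilon$ so that $2\varepsilon(D+2^H\delta_0)<\gamma$.

Fix radii with $\delta_k\le\delta_{k+1}\le c\delta_k$, and write $\tau_k=D+\sum_{j<k}\delta_j$. Since $c\le2$, induction gives $\tau_k-\delta_k\ge D-\delta_0$. Therefore, for $k\le H$,

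$$2\varepsilon\tau_k<\gamma,\qquad(1+\varepsilon)\delta_k<(1-\varepsilon)\tau_k. \tag{5.2}$$

We first follow the sequence of limit successors. Say that $x_k$ is in *phase $i$* if $x_k\in V_{i-1}$, $\varphi_i(x_k)\ge0$, and $x_k(j)=\tau_k$ for all $j>i$. The point $x_0$ is in phase 1. Let $x_k\neq0$ be in phase $i$, with $k<H$. For a step $s$ that stays in $V_{i-1}$, the coordinates $j<i$ are determined by $s(j)=\varepsilon m_j(s)$. They satisfy the trust-region constraint automatically. There are three cases.

*Case a) $i<n$ and $\varphi_i(x_k)\ge(1+\varepsilon)\delta_k$.* The unique minimizer of $|\varphi_i|$ on $V_{i-1}$ within the ball has $s(i)=-\delta_k$ and $s(j)=\delta_k$ for $j>i$. The phase remains $i$, and $\varphi_i$ decreases by $(1+\varepsilon)\delta_k$.

*Case b) $i<n$ and $\varphi_i(x_k)<(1+\varepsilon)\delta_k$.* A shortened version of the step in Case a) shows that the open ball meets $V_i$. The feasible steps into $V_i$ are parametrized by $s(i+1),\dots,s(n)\in[-\delta_k,\delta_k]$, subject to

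$$s(i)=\varepsilon m_i(s)-\varphi_i(x_k)\ge-\delta_k.$$

On this set, by (5.2),

$$\varphi_{i+1}(x_k+s)\ge(1-\varepsilon)\tau_k-(1+\varepsilon)\delta_k>0.$$

Increasing $s(j)$ for $j>i+1$ lowers $\varphi_{i+1}$ and relaxes the constraint. So a minimizer has $s(j)=\delta_k$ for all $j>i+1$, and $s(i+1)$ takes its least feasible value. The minimizer is unique, and it is in phase $i+1$.

*Case c) $i=n$.* The point moves along the line $V_{n-1}$, and $\varphi_n$ decreases by $\min(\delta_k,\varphi_n(x_k))$.

Suppose that this sequence reaches $0$ at an index smaller than $H$. Put $k_1=0$. For $i<n$ let $k_{i+1}$ be the index of the step that leaves phase $i$, and let $k_{n+1}$ be the index of the step that reaches $0$. In phase $i$ the three cases give

$$\varphi_i(x_k)\ge(1-\varepsilon)\tau_{k_i}-(1+\varepsilon)(\tau_k-\tau_{k_i}).$$

At $k=k_{i+1}$ the left-hand side is at most $(1+\varepsilon)\delta_k$. Thus $(1+\varepsilon)\tau_{k_{i+1}+1}\ge2\tau_{k_i}$, and by (5.2)

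$$\tau_{k_{i+1}+1}>2\tau_{k_i}-\gamma,\qquad i=1,\dots,n. \tag{5.3}$$

For i), use (5.3) with $i=1$. Since $\tau_1\le2D-\gamma$, we have $k_2\ge1$. Since $\tau_{k_2+1}\le D+(2^{k_2+1}-1)\delta_0$ and $\gamma\le\delta_0$, we have $2^{k_2+1}>D/\delta_0$. The indices $k_i$ increase strictly, so $k_{n+1}+1\ge k_2+n\ge H$.

For ii), we have $\tau_k=D+k\delta_0$, and (5.3) becomes $k_{i+1}\ge2k_i+r$. Hence $k_{n+1}+1\ge(2^n-1)r+1=H$.

Both conclusions contradict the supposition. So the limit sequence is nonzero at all indices below $H$.

Now suppose that, for arbitrarily large $\omega$, some run for $A_\omega$ has $N<H$. Pass to a subsequence along which $N$ is constant and the radii converge. The limiting radii satisfy $\delta_k\le\delta_{k+1}\le c\delta_k$. By Lemma 4.1 and induction, the iterates converge to the corresponding limit sequence. That sequence is nonzero at index $N$, a contradiction. So we may take $A=A_\omega$ for large $\omega$.

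For the banded version, introduce unknowns $z(1),\dots,z(n-1)$ and the auxiliary equations

$$z(n-1)-x(n)=0,\qquad z(i)-\tfrac12\big(x(i+1)+z(i+1)\big)=0\quad(i\le n-2).$$

Replace $m_i(x)$ by $z(i)$ in (5.1) for $i<n$, and give the auxiliary equations the $n-1$ largest weights. On their solution space $z(i)=m_i(x)$, so this space is isometric to $\ell_\infty^n$. It contains $(D,\dots,D)$, and the limit successors are those found above. In the order $x(1),z(1),x(2),z(2),\dots$ the matrix is upper triangular with two superdiagonals. Reordering the equations only replaces $\|\cdot\|_a$ by another norm. □

**REMARK 5.1.** Theorems 3.2 and 5.1 determine the worst case of doubling to within five iterations. Part ii) gives exact runs of length at least $(2^n-1)(D-\delta_0)$, so $6^n$ cannot be lowered below $2^n$ in (3.1).

By contrast, use a Euclidean ball with the same $\delta_0$ on the same system of order $n$. By [5], an exact run then needs at most $\lceil nD^2/\delta_0^2\rceil$ iterations with a constant radius. With doubling it needs at most $1+\lceil\log_2(\sqrt n\,D/\delta_0)\rceil$.

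**PROPOSITION 5.1.** *Let $\|\cdot\|_b=\|\cdot\|_1$, $1\le c\le2$ and $D>\delta_0$. For every residual norm and every $\beta_0$, there is a nonsingular $A$ for which every maximal run from $De_1$ has $N\ge n$.*

*Proof.* Put $\delta_k=c^k\delta_0$, $x_0=De_1$, and $x_{k+1}=x_k+\delta_ke_{k+2}$ for $k\le n-2$. As above, $\|x_k\|_1=D+\sum_{j<k}\delta_j>\delta_k$.

The span of $x_{k+1},\dots,x_{n-1}$ consists of the vectors $tx_{k+1}+z$ with $z\in\operatorname{span}(e_{k+3},\dots,e_n)$. The distance from $x_k$ to such a vector is

$$|1-t|\,\|x_k\|_1+|t|\delta_k+\|z\|_1.$$

It is least only at $t=1$, $z=0$. Apply Proposition 4.1. □

The next theorem shows that the second term in (3.1) is sharp, including its constant.

**THEOREM 5.2.** *Let both norms be $\ell_\infty$, and let $c=1$. For all $\kappa_0>1$ and $\gamma>0$ there are $n$, $x_0$, $\delta_0$ and a matrix $A$ with $\kappa\le\kappa_0$ such that every exact run has length at least $(2\sqrt{\kappa_0}-1-\gamma)D$.*

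*Proof.* Take $\delta_0=1$, an integer $D\ge2$, and $x_0=(D,\dots,D)$. Write $\tau_k=D+k$ for $k\ge-1$. Use (5.1), but with $\varphi_n(x)=(1-\varepsilon)x(n)$. Let $A$ have rows $\varphi_i/d_i$, where

$$d_1=1,\qquad d_{i+1}=\frac{(1-\varepsilon)\tau_i}{\pi_i}\,d_i,\qquad\pi_i=(1-\varepsilon)\tau_{i-1}-(1+\varepsilon).$$

As $\varepsilon\to0$ we have $d_{i+1}/d_i\to\tau_i/\tau_{i-2}>1$, and therefore

$$\kappa\to\frac{\tau_{n-1}\tau_{n-2}}{D(D-1)}. \tag{5.4}$$

Take $\varepsilon$ so small that $\pi_i>0$ and $d_{i+1}/d_i\ge(1+\varepsilon)/(1-\varepsilon)$ for all $i<n$. Put $r_k=(1-\varepsilon)\tau_k/d_{k+1}$. We claim that, for $0\le k\le n-1$,

$$f(x_k)=r_k\qquad\text{and}\qquad x_k(j)=\tau_k\ \text{ for }j>k.$$

This is clear for $k=0$. Assume it for $k-1$. Every feasible step satisfies $\varphi_k(x_{k-1}+s)\ge\pi_k=d_kr_k$. Equality requires $s(k)=-1$ and $s(j)=1$ for $j>k$. It therefore suffices to show that the value $r_k$ is attained.

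With these coordinates of $s$, each row $j>k$ has residual $(1-\varepsilon)\tau_k/d_j\le r_k$. For $j<k$, multiplying $\varphi_j$ by $r_k/r_{k-1}$ changes it by at most

$$d_j(r_{k-1}-r_k)=(1+\varepsilon)d_j/d_k\le1-\varepsilon.$$

These changes are achieved by choosing $s(k-1),\dots,s(1)$ in turn in $[-1,1]$. The claim follows.

The run thus makes $n-1$ unit steps and is then at distance at least $\tau_{n-1}$ from the solution. Its length is at least $2\tau_{n-1}-D$. For large $D$, choose $n$ so that $\tau_{n-1}=\lfloor\sqrt{\kappa_0}(D-1)\rfloor$. The limit (5.4) is then less than $\kappa_0$, and $(2\tau_{n-1}-D)/D\to2\sqrt{\kappa_0}-1$ as $D\to\infty$. □

## 6. The Critical Expansion Factor.

In this section we treat all $\ell_p$ trust regions. We need the following known inequality, and we include its short proof.

**LEMMA 6.1.** [Franchetti (1990)[4]; see also Móri (2009)[9]]. *Let $1<p<\infty$. Every random variable $Z$ on a finite probability space satisfies $\|Z-\mathbb EZ\|_p\le\Lambda_p\|Z\|_p$. Equality holds for some $Z$ that takes two values, both nonzero.*

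*Proof.* The law of $Z$ is a mixture of laws with the same mean, each supported on at most two points. So we may assume that $Z$ takes values $z_1,z_2$ with probabilities $t,1-t$. Then

$$\|Z-\mathbb EZ\|_p=|z_1-z_2|\,\big(t(1-t)^p+(1-t)t^p\big)^{1/p}.$$

Hölder's inequality gives

$$|z_1-z_2|\le\big(t^{1-q}+(1-t)^{1-q}\big)^{1/q}\|Z\|_p,$$

with equality for $(z_1,z_2)=(t^{1-q},-(1-t)^{1-q})$. The product of the two factors is the expression maximized in (1.3). □

For $1<p<\infty$ put $J(t)=|t|^{p-1}\operatorname{sign}t$, applied coordinatewise to vectors.

**THEOREM 6.1.** *Let $\Lambda=\Lambda_p$ if $\|\cdot\|_b$ is the $\ell_p$ norm, and let $\Lambda=2$ for any other norm. If $c>\Lambda$ and $D\ge\delta_0$, then every exact maximal run satisfies*

$$N\le1+\Big\lceil\frac{\log(D/\delta_0)}{\log(c/\Lambda)}\Big\rceil,$$

*whatever $n$, $A$ and the residual norm.*

*Proof.* Suppose that $\|x_k\|>\delta_k$, and put $v=-s_k/\delta_k$. By Lemma 2.1, $\|v\|=g_k(v)=1$, and $x_{k+1}$ lies on the segment from $x_k$ to $x'=x_k-g_k(x_k)v$. In any norm, $\|x'\|\le2\|x_k\|$.

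For $\ell_p$ with $1<p<\infty$ we have $g_k=Jv$. On the support of $v$, give the index $j$ probability $|v(j)|^p$, and put $Z(j)=x_k(j)/v(j)$. Then $\mathbb EZ=g_k(x_k)$. The restrictions of $x_k$ and $x'$ to this support have norms $\|Z\|_p$ and $\|Z-\mathbb EZ\|_p$. The two vectors agree elsewhere. Lemma 6.1 gives $\|x'\|\le\Lambda_p\|x_k\|$.

In all cases $\|x_k\|\le\Lambda^kD$. The run therefore ends at the latest with the first step $k$ for which $c^k\delta_0\ge\Lambda^kD$. □

To prove that $\Lambda_p$ cannot be lowered, we must repeat a nearly extremal step many times in few dimensions. Until the end of Lemma 6.4, let $1<p<\infty$ and $p\ne2$. We work in $L_p$ of a finite set with positive weights, which is isometric to an $\ell_p$ space. We write $\langle\cdot,\cdot\rangle$ for the weighted pairing.

**DEFINITION 6.1.** A sequence $x_0,\dots,x_K$ is a *chain* if

$$\langle J(x_k-x_{k+1}),x_j\rangle=0\qquad\text{for }0\le k<j\le K. \tag{6.1}$$

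Suppose that consecutive terms of a chain are distinct and that $x_K\ne0$. The functional $J(x_k-x_{k+1})$ vanishes on the later terms, but not on $x_k$. Hence the terms are linearly independent. Also $x_{k+1}$ is a nearest point to $x_k$ in the span of the later terms, and it is the only one by strict convexity. So Proposition 4.1 applies as soon as the step lengths are $c^k\delta_0$.

**LEMMA 6.2.** *For every $\lambda\in(0,\Lambda_p]$ there is a random variable $\xi$ on at most three points, not identically one, such that $\|\xi\|_p=\lambda$ and $\mathbb E[J(1-\xi)\xi]=0$.*

*Proof.* Take the extremal $Z$ of Lemma 6.1, with $\|Z\|_p=1$. Since $\Lambda_p>1$, we have $\mathbb EZ\ne0$. Consider $\xi=(Z-\mathbb EZ)/Z$ under the probability measure with density $|Z|^p$. Its norm is $\Lambda_p$, and $1-\xi=\mathbb EZ/Z\neq0$. The expectation of $J(1-\xi)\xi$ under the new measure is $J(\mathbb EZ)\,\mathbb E(Z-\mathbb EZ)=0$.

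To obtain a smaller norm, replace $\xi$ by $0$ on an independent event of suitable probability. □

Products of independent copies of $\xi$ form a chain, but each factor splits every coordinate. The next lemma lets us transfer the growth to fresh coordinates and start again. No such chain exists for $p=2$.

**LEMMA 6.3.** *There is a chain $z_0,z_1,z_2,z_3$ in $\ell_p^6$ with $z_0=e_1$, $z_3\ne0$ and $z_3(1)=0$.*

*Proof.* We list the four successive values of each coordinate. For the first three coordinates they are

$$\big(1,\tfrac12,\tfrac14,0\big),\qquad(0,t_1,t_2,0),\qquad(0,0,t_3,0).$$

For the last three they are $\theta\,(0,\ \alpha_1,\ \alpha_1+\alpha_2,\ \alpha_1+\alpha_2+\alpha_3)$. Here $\theta>0$, and $(\alpha_1,\alpha_2,\alpha_3)$ runs through the cyclic permutations of $(1,1,-2^{1/(p-1)})$.

The last three coordinates of $z_3$ all equal $\theta(2-2^{1/(p-1)})$, which is nonzero because $p\ne2$. Since $J(1)+J(1)+J(-2^{1/(p-1)})=0$, the three conditions (6.1) with $j=3$ hold.

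For positive $t_1$ and $t_3$, the conditions with $(k,j)=(0,1),(0,2),(1,2)$ read

$$t_1^p=2^{-p}+O(\theta^p),\qquad J(t_1)t_2=2^{-p-1}+O(\theta^p),\qquad t_3^p=4^{-p}+J(t_1-t_2)t_2+O(\theta^p).$$

The terms $O(\theta^p)$ come from the last three coordinates and do not involve the $t_i$. For small $\theta$ we solve these equations in turn, with $t_1$ near $\frac12$, $t_2$ near $\frac14$, and $t_3^p$ near $2\cdot4^{-p}$. □

**LEMMA 6.4.** *Let $1\le c<\Lambda_p$. There are constants $m$, $d$ and $M$, depending only on $p$ and $c$, with the following property. For every integer $T\ge2$ there is a chain $x_0,\dots,x_K$ with $K=(T-1)m$, in dimension at most $mdT$, such that*

$$\|x_k-x_{k+1}\|=c^k,\qquad\|x_k\|=Mc^k,\qquad M>0.$$

*Proof.* We proceed in three steps.

*Step 1: one block.* Start from the chain of Lemma 6.3, and call its first coordinate $*$. Choose $m\ge4$ with $\|z_3\|\Lambda_p^{m-3}\ge c^m$. By Lemma 6.2 there is a variable $\xi$, on a space $\Omega$, with $\|z_3\|\,\|\xi\|_p^{m-3}=c^m$.

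Suppose that $z_0,\dots,z_j$ is a chain on $\{*\}\cup S$ with $z_j(*)=0$. Replace $S$ by $S\times\Omega$ with the product weights, and extend the existing vectors to be constant along $\Omega$. Let $z_{j+1}$ equal $z_j\xi$ on $S\times\Omega$ and $0$ at $*$. For $k<j$,

$$\langle J(z_k-z_{k+1}),z_{j+1}\rangle=\langle J(z_k-z_{k+1}),z_j\rangle\,\mathbb E\xi=0.$$

For $k=j$ the pairing equals $\|z_j\|^p\,\mathbb E[J(1-\xi)\xi]=0$. So the chain has been extended, and $\|z_{j+1}\|=\|\xi\|_p\|z_j\|$.

After $m-3$ extensions we have a chain $z_0,\dots,z_m$ on a set $\{*\}\cup S$ of some size $d$. Here $z_0$ is the indicator of $*$, which has weight one, and $\|z_m\|=c^m$.

*Step 2: concatenation.* Let $y_0,\dots,y_j$ be a chain with $y_j\ne0$. Adjoin a disjoint copy of $S$, on which these vectors vanish, and put

$$y_{j+i}=z_i(*)\,y_j+\|y_j\|\,z_i|_S,\qquad 0\le i\le m.$$

The old functionals $J(y_k-y_{k+1})$, $k<j$, vanish on $y_j$ and on the new coordinates. Hence they vanish on all the new vectors. Each remaining pairing in (6.1) is $\|y_j\|^p$ times the corresponding pairing for the block, so it is zero. The norms and step lengths are those of the block, multiplied by $\|y_j\|$.

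Joining $T$ blocks gives a chain $y_0,\dots,y_{Tm}$ in dimension at most $dT$. The quantities $c^{-k}\|y_k\|$ and $c^{-k}\|y_k-y_{k+1}\|$ are periodic in $k$ with period $m$. They do not depend on $T$, and neither is identically zero.

*Step 3: equalizing the steps.* On $m$ disjoint copies of the underlying set, put

$$x_k=\bigoplus_{i=0}^{m-1}c^{-i}y_{k+i},\qquad0\le k\le(T-1)m.$$

Each summand is a chain and the pairings add, so this is a chain. Moreover,

$$c^{-kp}\|x_k-x_{k+1}\|^p=\sum_{i=0}^{m-1}\big(c^{-(k+i)}\|y_{k+i}-y_{k+i+1}\|\big)^p.$$

This is a sum over a full period, so it is a positive constant. The same holds for $c^{-kp}\|x_k\|^p$. A rescaling completes the proof. □

**THEOREM 6.2.** *Let $\|\cdot\|_b$ be the $\ell_p$ norm, with $1\le p\le\infty$ and $p\ne2$, and let $1\le c\le\Lambda_p$. There are constants $M$ and $\gamma>0$, depending only on $p$ and $c$, with the following property. For all sufficiently large $n$, every residual norm and every $\beta_0$, there are a nonsingular $A$ and a starting point with $D=M\delta_0$ for which every maximal run satisfies*

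*i) $N\ge\gamma n$, if $c<\Lambda_p$ or $p\in\{1,\infty\}$;*

*ii) $N\ge\lfloor\sqrt n\rfloor$, if $c=\Lambda_p$ and $1<p<\infty$.*

*Proof.* For $p\in\{1,\infty\}$ use Proposition 5.1 and Theorem 5.1 with $M=2$.

For the other cases of i), take $T=\lfloor n/(md)\rfloor$ in Lemma 6.4. Multiply the chain by $\delta_0$, pad it with zero coordinates, and apply Proposition 4.1.

For ii), let $K=\lfloor\sqrt n\rfloor-1\ge1$. Take independent copies $\xi_1,\dots,\xi_K$ of the variable of Lemma 6.2 with $\lambda=\Lambda_p$. Put $x_0=1$ and $x_k=\xi_1\cdots\xi_k$. By independence this is a chain, and its step lengths are $\|1-\xi\|_p\,c^k$.

The pairings (6.1), the $p$th powers of the step lengths, $\|x_0\|^p$ and $\|x_K\|^p$ all depend linearly on the underlying measure. Their number is

$$\tfrac12K(K+1)+K+2\le(K+1)^2\le n.$$

By Carathéodory's theorem for cones, some nonnegative measure supported on at most $n$ points gives them the same values. We thus obtain a chain in $\ell_p^n$ with the same step lengths. Rescale it and apply Proposition 4.1, with $M=1/\|1-\xi\|_p$. □

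**COROLLARY 6.1.** *Consider exact maximal runs with an $\ell_p$ trust region, $p\ne2$, any residual norm, and $c>1$. The iteration count is bounded independently of $n$ and $A$, for every fixed ratio $D/\delta_0$, if and only if $c>\Lambda_p$. If $c<\Lambda_p$, then for a suitable fixed ratio its worst case is $\Theta(n)$.*

*Proof.* Combine Theorems 6.1 and 6.2 with (3.2). □

## 7. Summary and Concluding Remarks.

The convergence theory of [1] treats all norms and all expansion factors alike. An iteration bound cannot do so, even for linear systems. With an $\ell_p$ trust region, $p\ne2$, a bound for exact maximal runs that is free of the dimension and the matrix exists precisely when the expansion factor exceeds $\Lambda_p$. For the sequential linear programming version the threshold is $2$. The customary doubling of the radius just fails, and any larger factor succeeds in every norm.

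The upper bounds concern linear systems and exact steps. The lower bounds concern this algorithm only, since an unrestricted Newton step solves each example at once. We have not estimated the weights in Section 4. By (3.1), however, a run of exponential length requires an exponentially large condition number, and Theorem 5.2 shows what happens at moderate ones.

Two gaps remain. The best base of the exponential in (3.1) lies between $2$ and $6$, and we do not know whether $(2^n-1)D$ is the true bound. At $c=\Lambda_p$, with $1<p<\infty$ and $p\ne2$, we have shown only that the order of the worst-case count lies between $\sqrt n$ and $n$.
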